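\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Uniform efficiency of quasi-arithmetic means]{Uniform efficiency of quasi-arithmetic means with several generators for the Cauchy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quasi-arithmetic mean estimates the location and scale of a Cauchy sample from two real sums.
We ask how much of the Fisher information can be retained, for all values of the parameters at once, by $d$ sums chosen in advance.
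We show that the least worst-case loss is of exact order $d^{-2}$, and of exact order $d^{-1-\nu}$ for the Student distribution with $\nu$ degrees of freedom.
In the Cauchy case this order is attained by a quasi-arithmetic mean with a vector-valued holomorphic generator, and the convergence is uniform in the parameters.
Three real sums can retain a fixed positive fraction of the information, two cannot, and every generator which does so is nowhere differentiable.
On compact parameter sets the loss is exponentially small, and M\"obius generators are optimal up to a polynomial factor.
\end{abstract}

\maketitle

\section{Introduction}

The Cauchy distributions with location $\mu\in\R$ and scale $\sigma>0$ do not form an exponential family, and the likelihood of a sample cannot be recovered from a fixed number of smooth statistics (Koopman \cite{Koopman}).
Many simple estimators nevertheless use only a few sums $\sum_j T_q(X_j)$, which can be computed in one pass and merged over subsamples.
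The empirical characteristic function at finitely many points is used in \cite{FM, Koutrouvelis}, and moments damped by a kernel in \cite{Lab1}.
The general theory of such estimators is given in \cite{Ferguson, Hansen}.
Estimators based on a few order statistics \cite{Chan, BBS} are equivariant, but they are not of this form.

Akaoka, Okamura and Otobe \cite{AOO1, AOO3} estimate $\theta=\mu+\sigma i$ by the quasi-arithmetic mean $f^{-1}(n^{-1}\sum_j f(X_j))$ with a holomorphic generator $f$.
In \cite{AOO2} they prove, for each fixed $\theta$, that one scoring step turns this mean into an efficient estimator.
Their simulations show a strong dependence on $\theta$.
For $f(x)=1/(x+i)$ and $n=100$, the normalized mean-squared error of the one-step estimator is about $4.03$ at $\theta=i$ and about $35.4$ at $\theta=10+i$, while its limit is $4$ \cite[Table 1]{AOO2}.
Their remedy is to center the sample at its median, so the starting point is no longer computed from sums.
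This suggests the following question.
\begin{quote}
{\it If we may choose any $d$ real generators, but must choose them before seeing the data, what efficiency can we guarantee for all $\theta$?}
\end{quote}

For a given $\theta$, sufficiently many moment conditions give an efficiency close to one; see Feuerverger and McDunnough \cite{FM}, and \cite{CF} for a continuum of conditions.
Recently Labouriau \cite{Lab2} observed that, for the Cauchy location with known scale, finite families of sinusoids approach the Fisher information without attaining it.
These results concern particular generators, and they give no guarantee when both parameters range freely.
In fact, Theorem \ref{rough} below shows that every fixed finite collection of exponentials, damped monomials, powers, logarithms, M\"obius maps and indicators of intervals has worst-case efficiency zero.
We know of no earlier generator with positive worst-case efficiency, and of no earlier quantitative lower bound for the loss which is valid for all generators.

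We show that the best guarantee is $1-\Delta_d$, where $\Delta_d$ lies between two constant multiples of $d^{-2}$.
The exponent is that of the tail of the density.
To make this clear we prove the result for all Student distributions, which takes no additional work.
Our generators are sums of wavelets over the color classes of a graph.
Coloring well-separated bumps and adding them over all scales is the method of Assouad's embedding theorem \cite{Assouad}.
To obtain the sharp order we also separate bumps of different sizes, by an amount which decreases slowly with the ratio of the sizes.

The plan of the paper is the following.
Section 2 determines the order of the least loss.
Section 3 gives an estimator which attains it, and treats the associated one-step estimator.
Section 4 concerns the number and the regularity of generators with positive worst-case efficiency.
Section 5 deals with compact parameter sets.
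All proofs are collected in Section 6.

\subsection{Framework}

We write $\HH$ for the upper half-plane and $\overline\HH=\HH\cup\R$.
As in McCullagh \cite{McCullagh}, the parameter is $\theta=\mu+\sigma i\in\HH$.
Fix $\nu>0$, and let $P_\theta$ have the density
\[ p(x;\theta)=c_\nu\,\sigma^{\nu}\,|x-\theta|^{-1-\nu},\qquad x\in\R, \]
where $c_\nu$ is the normalizing constant.
This is the Student location-scale family, and $\nu=1$ gives the Cauchy family.
Let $X_1,X_2,\dots$ be independent with law $P_\theta$.

The set $L^2(P_\theta)$ does not depend on $\theta$.
We denote the covariance by $\langle g_1,g_2\rangle_\theta$ and the standard deviation by $\|g\|_\theta$.
Since $\|g\|_\theta^2=\min_{z\in\CC}E_\theta[|g-z|^2]$, we have
\begin{equation}\label{compare}
\|g\|_\theta^2\le \|g\|_t^2\ \sup_{x\in\R}\frac{p(x;\theta)}{p(x;t)},\qquad \theta,t\in\HH.
\end{equation}
Let
\[ h_\theta(z):=\frac{z-\theta}{z-\overline\theta}. \]
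A {\it score} at $\theta$ is a nonzero real linear combination of $\partial_\mu\log p$ and $\partial_\sigma\log p$.
Up to additive constants, the scores are the functions $\re(\zeta h_\theta)$ with $\zeta\in\CC\setminus\{0\}$.

A {\it generator of dimension $d$} is a map $T=(T_1,\dots,T_d):\R\to\R^d$ with components in $L^2(P_i)$.
A map with values in $\CC^k$ is regarded as a generator of dimension $2k$.
Let $V_T$ be the real span of $1,T_1,\dots,T_d$, and let $u(\theta):=E_\theta[T(X_1)]$.
We define the {\it loss} of $T$ at $\theta$, and the least worst-case loss on $\Theta\subset\HH$, by
\[ \Delta(T,\theta):=\max_{s}\ \min_{g\in V_T}\frac{\|s-g\|_\theta^2}{\|s\|_\theta^2},\qquad
\Delta_d(\Theta):=\inf_{T}\ \sup_{\theta\in\Theta}\Delta(T,\theta). \]
Here $s$ runs over the scores at $\theta$, and $T$ over all generators of dimension $d$.

The meaning of the loss is classical \cite{Ferguson, Hansen}.
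Let $I(\theta)$ be the Fisher information matrix, and let $I_T(\theta)$ be the covariance matrix of the projections of $\partial_\mu\log p$ and $\partial_\sigma\log p$ onto $V_T$.
Then $1-\Delta(T,\theta)$ is the largest number $e$ with $I_T(\theta)\ge eI(\theta)$.
Consider an estimator
\begin{equation}\label{regular}
\Phi\Bigl(\frac1n\sum_{j=1}^nT(X_j)\Bigr),\quad\text{where $\Phi\circ u=\mathrm{id}$ and $\Phi$ is differentiable at each $u(\theta)$.}
\end{equation}
Its influence function has components in $V_T$, and its covariance matrix with $(\partial_\mu\log p,\partial_\sigma\log p)$ is the identity.
By the Cauchy--Schwarz inequality, the asymptotic covariance matrix is at least $I_T(\theta)^{-1}$.
Hence some linear combination of $\mu$ and $\sigma$ is estimated with efficiency at most $1-\Delta(T,\theta)$.
Conversely, the generalized method of moments attains $I_T(\theta)^{-1}$ locally.
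A regularity condition on $\Phi$ is necessary here, because a single real sum can encode a whole histogram.

We write $b\cdot v=\sum_q b_qv_q$, without conjugation, and $|v|$ for the Euclidean norm.
The letters $c$ and $C$ denote positive constants which may change from line to line.

\section{The least loss of information}

The following is our main result.

\begin{Thm}[Order of the least loss]\label{main}
For every $\nu>0$ there exists a constant $C$ such that for every $d\ge1$,
\[ \frac{c_\nu}{10}\,(11d)^{-1-\nu}\ \le\ \Delta_d\bigl([0,10d]+i\bigr)\ \le\ \Delta_d(\HH)\ \le\ C\,d^{-1-\nu}. \]
\end{Thm}

Thus, for the Cauchy distribution, the number of sums needed to guarantee efficiency $1-\epsilon$ is of order $\epsilon^{-1/2}$.
The proof of the lower bound uses only the location score at $\sigma=1$.
It therefore applies when the scale is known, and an unknown scale costs at most a constant factor.

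The upper bound follows from the next assertion, whose additional details are used in Section 3.

\begin{Prop}\label{construction}
Let $a:=\min\{1,\nu\}/5$.
There exists $C$, depending only on $\nu$, such that for every $d\ge1$ there are a generator $T$ of dimension $d$ and a map $b:\HH\to\CC^d$ with the following properties.

{\rm (i)} $|T(x)-T(x')|\le C|x-x'|^a$ for $x,x'\in\R$.

{\rm (ii)} $|b(\theta)|\le C\sigma^{-a}$, and $b(\theta)/\sigma$ is antiholomorphic in $\theta$.

{\rm (iii)} $\|h_\theta-b(\theta)\cdot T\|_\theta\le Cd^{-(1+\nu)/2}$ for every $\theta\in\HH$.
\end{Prop}

We have not optimized the constants, and we do not know whether $d^{1+\nu}\Delta_d(\HH)$ converges.

\section{An optimal quasi-arithmetic mean and its one-step estimator}

In Sections 3, 4 and 5 we let $\nu=1$.
The loss is a local quantity, so Theorem \ref{main} does not by itself provide an estimator which works on all of $\HH$.
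We now give one.
It has the form
\begin{equation}\label{defY}
Y_n:=\Phi\Bigl(\frac1n\sum_{j=1}^nf(X_j)\Bigr),
\end{equation}
where $f$ is a holomorphic curve in $\CC^k$ and $\Phi$ extends $f^{-1}$ from the curve to $\CC^k$.

\begin{Thm}[Uniform expansion of the mean]\label{estimator}
There exist absolute constants $k_0$ and $C$ such that for every $k\ge k_0$ there are a continuous map $f:\overline\HH\to\CC^k$, holomorphic on $\HH$, and a Borel map $\Phi:\CC^k\to\CC$ for which the following hold for every $\theta\in\HH$.

{\rm (i)} $E_\theta[f(X_1)]=f(\theta)$, $\Phi(f(\theta))=\theta$, and $\Phi$ is differentiable at $f(\theta)$.

{\rm (ii)} There is a function $g_\theta$ with $E_\theta[g_\theta]=E_\theta[g_\theta^2]=0$, $E_\theta[|g_\theta|^4]\le C$ and
\[ 1\le\|g_\theta\|_\theta^2\le1+Ck^{-2}, \]
such that for every $n\ge1$ and $M>0$,
\[ P_\theta\Bigl(\Bigl|Y_n-\theta-\frac{2\sigma i}{n}\sum_{j=1}^ng_\theta(X_j)\Bigr|>\frac{M\sigma}{n}\Bigr)\le C\Bigl(\frac1M+\frac1n\Bigr). \]
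\end{Thm}

Let $\theta_n=\mu_n+\sigma_ni$ be an arbitrary sequence in $\HH$.
By (ii) and Lyapunov's central limit theorem, under $P_{\theta_n}$,
\[ \frac{\sqrt n\,(Y_n-\theta_n)}{\sigma_n\|g_{\theta_n}\|_{\theta_n}}\Rightarrow N(0,2I_2), \]
where $I_2$ is the identity matrix.
In particular, the asymptotic variance of $Y_n$ is at most $1+Ck^{-2}$ times the Cram\'er--Rao bound $4\sigma^2$.
By Theorem \ref{main}, no estimator of the form \eqref{regular} with $d=2k$ improves the order $k^{-2}$.

As in \cite{AOO2}, we define the one-step estimator by
\[ Z_n:=Y_n+\frac{2\im(Y_n)\,i}{n}\sum_{j=1}^nh_{Y_n}(X_j) \]
if $Y_n\in\HH$, and we let $Z_n:=Y_n$ otherwise.
With the starting point \eqref{defY} it is efficient uniformly in $\theta$, and no centering by the median is required.

\begin{Thm}[Uniform efficiency of the one-step estimator]\label{onestep}
There exists an absolute constant $C$ such that for every $k\ge k_0$, $\theta\in\HH$, $n\ge1$ and $M>0$,
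\[ P_\theta\Bigl(\Bigl|Z_n-\theta-\frac{2\sigma i}{n}\sum_{j=1}^nh_\theta(X_j)\Bigr|>\frac{M\sigma}{n}\Bigr)\le C\Bigl(\frac1M+\frac1n\Bigr). \]
\end{Thm}

\begin{Rem}
Our $f$ grows like $|x|^{1/5}$, so it does not satisfy the exponential moment condition of \cite{AOO2}.
We make no claim on the Bahadur efficiency of this $Z_n$.
\end{Rem}

\section{The number and the regularity of the generators}

We say that $T$ is {\it uniformly informative} if $\sup_{\theta\in\HH}\Delta(T,\theta)<1$.
The roughness of the generators in Proposition \ref{construction} cannot be avoided.

\begin{Thm}\label{rough}
Let $T$ be a uniformly informative generator of dimension $d$.
Then $d\ge3$, and for every $x_0\in\R$,
\[ \limsup_{x\to x_0}\frac{|T(x)-T(x_0)|}{|x-x_0|^{1/2}}>0. \]
In particular, $T$ is nowhere differentiable.
\end{Thm}

Both the dimension $3$ and the exponent $1/2$ are sharp.

\begin{Thm}\label{three}
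Let $0<a<1/2$.

{\rm (i)} There is a uniformly informative generator of dimension $3$ which is H\"older continuous with exponent $a$.
Hence $\Delta_2(\HH)=1>\Delta_3(\HH)$.

{\rm (ii)} Let $W(x):=\sum_{j\in\Z}Q^{-aj}(\exp(iQ^jx)-1)$.
If $Q$ is sufficiently large, then the pair of complex generators $(W(x),W(\sqrt Q\,x))$ is uniformly informative.
\end{Thm}

The proof uses two interlaced lacunary series, a device due to Ramey and Ullrich \cite{RU}.
For (i) we insert them into the Weierstrass--Enneper representation \cite{Osserman}, so that the expectations $u(\theta)$ form a minimal surface in $\R^3$.
We do not claim that this surface is free of self-intersections.
Thus Theorem \ref{three} is a statement about information, and it does not determine the least possible $k_0$ in Theorem \ref{estimator}.

\section{Compact parameter sets}

If $\theta$ is known to lie in a compact set, then the answer is very different, and it suffices to combine the M\"obius generators of \cite{AOO1}.
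For a compact set $K\subset\HH$, let
\[ \Lambda_k(K):=\inf_{\alpha_1,\dots,\alpha_k\in\HH}\ \max_{\theta\in K}\ \prod_{j=1}^k|h_{\alpha_j}(\theta)|^2. \]

\begin{Thm}\label{compact}
{\rm (i)} If $\alpha_1,\dots,\alpha_k\in\HH$ are distinct and $f=\bigl(1/(x-\overline{\alpha_j})\bigr)_{j=1}^k$, then
\[ \Delta(f,\theta)=\prod_{j=1}^k|h_{\alpha_j}(\theta)|^2. \]

{\rm (ii)} For every infinite compact set $K\subset\HH$ there exists $c>0$ such that for every $k\ge1$,
\[ \frac{c\,\Lambda_k(K)}{(k+1)^2}\le\Delta_{2k+1}(K)\le\Delta_{2k}(K)\le\Lambda_k(K). \]
\end{Thm}

Thus the losses of M\"obius means multiply.
For $k=1$, part (i) amounts to the variance formula in \cite{AOO1}.
In the example from the Introduction it gives the efficiency $1/26$ at $\theta=10+i$.
For the disc $K=\{|h_i|\le\rho\}$ with $0<\rho<1$, Jensen's formula gives $\Lambda_k(K)=\rho^{2k}$, and therefore $\Delta_d(K)^{1/d}\to\rho$.

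The computation behind (i) is the classical one for rational approximation with prescribed poles (Walsh \cite{Walsh}).
Part (ii) parallels the description of widths of classes of analytic functions by Blaschke products in Fisher and Micchelli \cite{FMi}.

\section{Proofs}

\subsection{Proofs of assertions in Section 2}

In this subsection all constants depend only on $\nu$, and $\beta:=1+\nu$.

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let
\[ s(x):=\frac{x}{1+x^2},\qquad \varphi:=\frac{\mathbf 1_{(0,1)}-\mathbf 1_{(-1,0)}}{\log2}. \]
Then $\int\varphi\,dx=0$, $\int\varphi s\,dx=1$ and $\int\varphi^2dx<5$.
For $1\le j\le2d$, let $\theta_j:=5j+i$, $s_j(x):=s(x-5j)$ and $\varphi_j(x):=\varphi(x-5j)$.
The function $s_j$ is a score at $\theta_j$, and $\|s_j\|_{\theta_j}\le1/2$.

Let $T$ have dimension $d$, and let $\delta:=\max_j\Delta(T,\theta_j)$.
There are $g_j\in V_T$ with $E_{\theta_j}[(s_j-g_j)^2]\le\delta/4$.
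We define two square matrices of size $2d$ by
\[ A_{jl}:=\int s_j\varphi_l\,dx,\qquad B_{jl}:=\int g_j\varphi_l\,dx. \]
Since each $\varphi_l$ annihilates the constants, $B$ has rank at most $d$.

We have $A_{jj}=1$.
Since $|s'(x)|\le1/(1+x^2)$, for $j\ne l$ we have
\[ |A_{jl}|\le\frac{1}{(5|j-l|-1)^2\log2}\le\frac{1}{16\,|j-l|^2\log2}. \]
The off-diagonal entries of any row or column thus have absolute sum at most $\pi^2/(48\log2)<1/2$.
Hence $|Av|\ge|v|/2$ for all $v$.
Applying $A-B$ to $d$ orthonormal vectors in the kernel of $B$, we obtain
\begin{equation}\label{HS}
\sum_{j,l}(A_{jl}-B_{jl})^2\ge\frac d4.
\end{equation}

On the other hand, the $\varphi_l$ have disjoint supports in $[0,10d+1]$, and on this interval $p(x;\theta_j)\ge c_\nu(11d)^{-\beta}$.
By Bessel's inequality,
\[ \sum_l(A_{jl}-B_{jl})^2\le5\int_0^{10d+1}(s_j-g_j)^2dx\le\frac{5(11d)^\beta\delta}{4c_\nu}. \]
Summing over $j$ and using \eqref{HS}, we get $\delta\ge c_\nu(11d)^{-\beta}/10$.
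\end{proof}

We turn to the construction.
Fix an integer $r>1+\nu/2$.
By Daubechies \cite{Daubechies}, there is a real $C^1$ function $w$, supported in an interval $[0,S]$ with $S\ge1$, such that $\int x^qw(x)\,dx=0$ for $q=0,\dots,r-1$, and $\{2^{-j/2}w(2^{-j}x-l)\}_{j,l\in\Z}$ is an orthonormal basis of $L^2(\R,dx)$.
For $I=(j,l)\in\Z^2$, we call $j$ the {\it level} of $I$ and let
\[ \ell_I:=2^j,\quad x_I:=l2^j,\quad\theta_I:=x_I+\ell_Ii,\quad w_I(x):=w\Bigl(\frac{x-x_I}{\ell_I}\Bigr). \]
Since $w$ is Lipschitz and has compact support, for each level we have
\begin{equation}\label{level}
\sum_{I:\,\ell_I=\ell}|w_I(x)-w_I(x')|\le C\min\Bigl\{1,\frac{|x-x'|}{\ell}\Bigr\}.
\end{equation}

Let $N\ge1$ be a real number, and let
\[ N_m:=N\,2^{-a|m|/\beta},\qquad m\in\Z. \]
Two distinct indices $I,J$ with $\ell_J=2^m\ell_I$ are called {\it adjacent} if
\[ N_m\ge1\quad\text{and}\quad|x_I-x_J|\le N_m\max\{\ell_I,\ell_J\}. \]
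This relation is symmetric.

\begin{Lem}\label{color}
There is a constant $C_0$ such that $\Z^2$ can be colored with at most $C_0N$ colors, with adjacent indices receiving different colors.
\end{Lem}

\begin{proof}
The number of indices $J$ adjacent to $I$ with $\ell_J\ge\ell_I$ is at most
\[ \sum_{m\ge0:\,N_m\ge1}(2N_m+1)\le\frac{3N}{1-2^{-a/\beta}}=:C_1N. \]
The levels of adjacent indices differ by at most $L:=\lfloor(\beta/a)\log_2N\rfloor$.
Divide the levels into blocks of $L+1$ consecutive integers.
In each block, run through the levels downwards, and through each level in the order $l=0,1,-1,2,\dots$.
Give each index the first color not taken by an earlier adjacent index of the same block.
This needs at most $C_1N+1$ colors.
Adjacent indices lie in equal or consecutive blocks, so it suffices to use two disjoint sets of colors for alternate blocks.
We may take $C_0:=2C_1+2$.
\end{proof}

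If $d<C_0$, then Proposition \ref{construction} holds with $T=0$ and $b=0$.
So we assume that $d\ge C_0$.
Let $N:=d/C_0$, and let $\chi:\Z^2\to\{1,\dots,d\}$ be a coloring as in Lemma \ref{color}.
We define
\[ T_q(x):=\sum_{I:\,\chi(I)=q}\ell_I^{\,a}\,\bigl(w_I(x)-w_I(0)\bigr),\qquad 1\le q\le d. \]
By \eqref{level}, these series converge absolutely, and
\begin{equation}\label{holder}
\sum_{q=1}^d|T_q(x)-T_q(x')|\le C\sum_{j\in\Z}2^{aj}\min\{1,2^{-j}|x-x'|\}\le C|x-x'|^a.
\end{equation}
Since $2a<\nu$, the map $T$ is a generator.

The next lemma says that, under $P_{\theta_I}$, the other wavelets with the color of $I$ are hardly visible.

\begin{Lem}\label{visible}
For every $I$,
\[ \bigl\|\ell_I^{-a}T_{\chi(I)}-w_I\bigr\|_{\theta_I}\le CN^{-\beta/2}. \]
\end{Lem}

\begin{proof}
For $m\in\Z$, let $\mathcal J_m$ be the set of $J\ne I$ with $\chi(J)=\chi(I)$ and $\ell_J=2^m\ell_I$, and let $R_m:=\sum_{J\in\mathcal J_m}w_J$.
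Up to an additive constant, the function in the statement equals
\begin{equation}\label{series}
\sum_{m\in\Z}2^{am}\bigl(R_m-R_m(x_I)\bigr).
\end{equation}
We use the variable $y=(x-x_I)/\ell_I$, whose law under $P_{\theta_I}$ is $P_i$.
Let $m^+:=\max\{m,0\}$.
By \eqref{level} and $2a\le1$,
\[ |R_m(x)-R_m(x_I)|\le C\min\{1,(2^{-m}|y|)^{2a}\}. \]
Since $4a<\nu$, the $L^2(P_{\theta_I})$ norm of the left-hand side is at most $C2^{-2am^+}$.
In particular, \eqref{series} converges in $L^2(P_{\theta_I})$.

We claim that
\begin{equation}\label{Rm}
\|R_m\|_{\theta_I}\le C\,2^{-2am^+}N_m^{-\beta/2}.
\end{equation}
If $N_m<2S$, this follows from the bound just proved.
Assume that $N_m\ge2S$.
In the variable $y$, the function $w_J$ is supported in $[y_J,y_J+2^mS]$, where $y_J:=(x_J-x_I)/\ell_I$.
No element of $\mathcal J_m$ is adjacent to $I$ or to another element of $\mathcal J_m$.
Hence
\[ |y_J|>A:=2^{m^+}N_m\ge2^{m+1}S,\qquad J\in\mathcal J_m, \]
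and the points $y_J$ are more than $2^mN$ apart.
So the supports are disjoint, and $|y|\ge|y_J|/2$ on the support of $w_J$.
Since $p(y;i)\le c_\nu|y|^{-\beta}$ and $A/N\le2^{m^+}$, we see that
\begin{align*}
\|R_m\|_{\theta_I}^2&\le C\,2^m\sum_{q\ge0}(A+q2^mN)^{-\beta}\le C\Bigl(2^mA^{-\beta}+\frac{A^{1-\beta}}{N}\Bigr)\\
&\le C\,2^{m^+}A^{-\beta}=C\,2^{-\nu m^+}N_m^{-\beta}.
\end{align*}
As $\nu>4a$, this proves \eqref{Rm}.

By \eqref{Rm}, the standard deviation of \eqref{series} is at most
\[ C\sum_{m\in\Z}2^{-a|m|}N_m^{-\beta/2}=CN^{-\beta/2}\sum_{m\in\Z}2^{-a|m|/2}\le CN^{-\beta/2}. \qedhere \]
\end{proof}

Now fix $\theta\in\HH$, and let
\[ \lambda_I:=\frac{\ell_I}{\sigma},\quad t_I:=\frac{x_I-\mu}{\sigma},\quad D_I:=1+\lambda_I+|t_I|,\quad\kappa_I:=\lambda_I^{-\nu/2}(2D_I)^{\beta/2}. \]
For real $x$ we have $|x-\theta_I|/|x-\theta|\le1+|\theta_I-\theta|/\sigma\le2D_I$.
Hence \eqref{compare} gives
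\begin{equation}\label{transfer}
\|g\|_\theta\le\kappa_I\|g\|_{\theta_I}.
\end{equation}
The function $h_\theta-1=-2\sigma i/(x-\overline\theta)$ belongs to $L^2(\R,dx)$.
So $h_\theta-1=\sum_I\xi_Iw_I$ in $L^2(\R,dx)$, and hence in $L^2(P_\theta)$, where
\begin{equation}\label{coef}
\xi_I=\xi_I(\theta)=-\frac{2\sigma i}{\ell_I}\int\frac{w_I(x)}{x-\overline\theta}\,dx=-2i\int_0^S\frac{w(y)}{t_I+\lambda_Iy+i}\,dy.
\end{equation}

\begin{Lem}\label{summable}
$\sum_I|\xi_I|\,\kappa_I\le C$, uniformly in $\theta$.
\end{Lem}

\begin{proof}
We first show that
\begin{equation}\label{coefbound}
|\xi_I|\le C\lambda_I^{\,r}D_I^{-r-3/4}.
\end{equation}
If $\lambda_I\le1$ or $|t_I|\ge2S\lambda_I$, then $|t_I+\lambda_Iy+i|\ge cD_I$ for $y\in[0,S]$.
Taylor's formula and the vanishing moments of $w$ then give $|\xi_I|\le C\lambda_I^rD_I^{-r-1}$, which implies \eqref{coefbound}.
In the remaining case $\lambda_I\le D_I\le(2+2S)\lambda_I$, and H\"older's inequality with the exponents $4$ and $4/3$ gives $|\xi_I|\le C\lambda_I^{-3/4}$.
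This also implies \eqref{coefbound}.

Let $\omega:=r+3/4-\beta/2$, so that $\omega>1$.
On the level where $\lambda_I=\lambda$, the numbers $t_I$ run through a translate of $\lambda\Z$.
Therefore,
\[ \sum_{I:\,\lambda_I=\lambda}|\xi_I|\,\kappa_I\le C\lambda^{r-\nu/2}\sum_{I:\,\lambda_I=\lambda}D_I^{-\omega}\le C\lambda^{r-1-\nu/2}(1+\lambda)^{1-\omega}. \]
The right-hand side is at most $C\lambda^{r-1-\nu/2}$ for $\lambda\le1$, and at most $C\lambda^{-1/4}$ for $\lambda\ge1$.
Since $r>1+\nu/2$ and $\lambda$ runs through a geometric progression with ratio $2$, the sum over the levels is bounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{construction}]
Assertion (i) follows from \eqref{holder}.
Let
\[ b_q(\theta):=\sum_{I:\,\chi(I)=q}\xi_I(\theta)\,\ell_I^{-a}. \]
We have $\lambda_I^{-a}\le\kappa_I$, as is seen by considering $\lambda_I\le1$ and $\lambda_I>1$ separately.
So Lemma \ref{summable} gives $\sum_I|\xi_I|\ell_I^{-a}\le C\sigma^{-a}$.
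By \eqref{coef}, each $\xi_I(\theta)/\sigma$ is antiholomorphic.
The partial sums for $b_q(\theta)/\sigma$ are locally bounded and converge pointwise, so the limit is antiholomorphic.
This proves (ii).
Finally, by \eqref{transfer} and Lemmas \ref{visible} and \ref{summable},
\[ \|h_\theta-b(\theta)\cdot T\|_\theta\le\sum_I|\xi_I|\,\kappa_I\,\bigl\|w_I-\ell_I^{-a}T_{\chi(I)}\bigr\|_{\theta_I}\le CN^{-\beta/2}. \]
Since $N=d/C_0$, this is (iii).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Let $|\zeta|=1$.
The number $\|\re(\zeta h_\theta)\|_\theta$ is positive, continuous in $\zeta$ and independent of $\theta$, so it is at least some $c>0$.
The function $\re(\zeta b(\theta)\cdot T)$ belongs to $V_T$.
By Proposition \ref{construction} (iii), its distance from $\re(\zeta h_\theta)$ in $\|\cdot\|_\theta$ is at most $Cd^{-\beta/2}$.
Hence $\Delta(T,\theta)\le Cd^{-\beta}$.
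\end{proof}

\subsection{Proofs of assertions in Section 3}

From now on $\nu=1$.
Let $\mathcal H$ be the set of holomorphic functions $g$ on $\HH$ such that, for every $\theta$, the function $g\circ h_\theta^{-1}$ is in the Hardy space $H^2$ of the unit disc \cite{Duren}.
We identify $g$ with its boundary function.
Under $P_\theta$, the variable $h_\theta(X_1)$ is uniform on the unit circle \cite{McCullagh}.
So the expansion $g=\sum_{m\ge0}\widehat g(m)h_\theta^m$ satisfies
\begin{equation}\label{hardy}
\widehat g(0)=g(\theta)=E_\theta[g],\qquad\widehat g(1)=2\sigma i\,g'(\theta),\qquad\|g\|_\theta^2=\sum_{m\ge1}|\widehat g(m)|^2.
\end{equation}
Moreover, $\langle g_1,\overline{g_2}\rangle_\theta=0$ for $g_1,g_2\in\mathcal H$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{point}
|g(z)-g(\theta)|\le\frac{|h_\theta(z)|}{\sqrt{1-|h_\theta(z)|^2}}\,\|g\|_\theta,\qquad z\in\HH.
\end{equation}

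The following is a standard argument of Hardy and Littlewood.

\begin{Lem}\label{HL}
Let $0<a<1/2$, and let $f:\HH\to\CC^k$ be holomorphic with $|f'(\theta)|\le A\sigma^{a-1}$.
Then $f$ extends continuously to $\overline\HH$, we have $|f(z)-f(z')|\le(1+2/a)A|z-z'|^a$, and the components of $f$ belong to $\mathcal H$.
\end{Lem}

\begin{proof}
Let $\delta:=|z-z'|$.
Integrating $f'$ along the polygon with vertices $z$, $z+\delta i$, $z'+\delta i$, $z'$ gives the inequality, and hence the extension.
It follows that $|f\circ h_\theta^{-1}(\zeta)|$ is bounded by a multiple of $|1-\zeta|^{-a}$ on the disc.
Since $a<1/2$, the function $(1-\zeta)^{-a}$ is in $H^2$.
\end{proof}

In the rest of this subsection $a=1/5$, and all constants are absolute.
Let $T$ and $b$ be given by Proposition \ref{construction} with $d=k$.
We define
\[ f(z):=\frac1{\pi i}\int_\R\Bigl(\frac1{x-z}-\frac x{1+x^2}\Bigr)T(x)\,dx,\qquad z\in\HH. \]
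Then $\re f$ is the Poisson integral of $T$, and
\begin{equation}\label{fprime}
|f'(\theta)|=\frac1\pi\Bigl|\int_\R\frac{T(x)-T(\mu)}{(x-\theta)^2}\,dx\Bigr|\le C\sigma^{a-1}.
\end{equation}
So Lemma \ref{HL} applies, and $T=(f+\overline f)/2$ on $\R$.
Let
\[ e_\theta:=h_\theta-\tfrac12\,b(\theta)\cdot f\in\mathcal H. \]
This function is uncorrelated with $b(\theta)\cdot\overline f$, and therefore $\|e_\theta\|_\theta\le\|h_\theta-b(\theta)\cdot T\|_\theta$.
Thus there is an absolute constant $A$ such that
\begin{equation}\label{A}
|f(z)-f(z')|\le A|z-z'|^a,\qquad|b(\theta)|\le2A\sigma^{-a},\qquad\|e_\theta\|_\theta\le\frac Ak.
\end{equation}
Since $4a<1$, the first inequality implies that
\begin{equation}\label{moments}
E_\theta\bigl[|f(X_1)-f(\theta)|^4\bigr]\le C\sigma^{4a}.
\end{equation}

We next show that $f$ separates points in a quantitative way.

\begin{Lem}\label{embed}
There exist $k_0\ge4A$ and $c>0$ such that for $k\ge k_0$, $\theta\in\HH$ and $t\in\overline\HH$,
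\[ |f(t)-f(\theta)|\ge c\,|t-\overline\theta|^a\,|h_\theta(t)|. \]
\end{Lem}

\begin{proof}
By \eqref{point} and \eqref{A}, for $z_0,z_1,z_2\in\HH$,
\begin{equation}\label{threepoints}
\frac{A\,|f(z_1)-f(z_2)|}{\im(z_0)^{a}}\ge|h_{z_0}(z_1)-h_{z_0}(z_2)|-\frac Ak\sum_{j=1}^2\frac{|h_{z_0}(z_j)|}{\sqrt{1-|h_{z_0}(z_j)|^2}}.
\end{equation}
Let $D:=|t-\overline\theta|$ and $\rho:=|h_\theta(t)|=|t-\theta|/D\le1$.

Suppose that $\rho\le1/2$.
Then $t\in\HH$, and $\sigma\ge D/4$ because $D\le|t-\theta|+2\sigma$.
We take $z_0=z_1=\theta$ and $z_2=t$.
For $k\ge4A$, the right-hand side of \eqref{threepoints} is at least $\rho/2$, and the assertion follows.

Suppose that $\rho>1/2$.
For $\eta\in(0,1)$ we take
\[ z_0:=\mu+Di,\qquad z_1:=\theta+\eta Di,\qquad z_2:=t+\eta Di. \]
Since $\sigma\le D$ and $|t-\mu|\le D$, we have $|z_j-\overline{z_0}|\le3D$ for $j=1,2$.
Hence
\[ |h_{z_0}(z_1)-h_{z_0}(z_2)|=\frac{2D\,|t-\theta|}{|z_1-\overline{z_0}|\,|z_2-\overline{z_0}|}\ge\frac19,\qquad
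1-|h_{z_0}(z_j)|^2=\frac{4D\im(z_j)}{|z_j-\overline{z_0}|^2}\ge\frac{4\eta}9. \]
By \eqref{threepoints} and the first inequality in \eqref{A},
\[ AD^{-a}|f(t)-f(\theta)|\ge\frac19-\frac{3A}{k\sqrt\eta}-2A^2\eta^a. \]
We choose first $\eta$ and then $k_0$ so that the right-hand side is at least $1/18$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{estimator}]
Let $k\ge k_0$.
By \eqref{hardy} and \eqref{A},
\[ \sigma i\,b(\theta)\cdot f'(\theta)=1-\widehat{e_\theta}(1),\qquad|\widehat{e_\theta}(1)|\le\tfrac14. \]
So we can define
\[ B(\theta):=\frac{b(\theta)}{b(\theta)\cdot f'(\theta)}, \]
and $B\cdot f'=1$.
Cauchy's estimates, applied to $f'$ and to the antiholomorphic map $b(\theta)/\sigma$, give $|f''(\theta)|\le C\sigma^{a-2}$ and $|\nabla b(\theta)|\le C\sigma^{-a-1}$.
Together with \eqref{fprime} and \eqref{A}, these yield
\begin{equation}\label{B}
|B(\theta)|\le C\sigma^{1-a},\qquad|\nabla B(\theta)|\le C\sigma^{-a}.
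\end{equation}

By Lemma \ref{embed}, $|f(t)|\to\infty$ as $|t|\to\infty$.
Hence, for $v\in\CC^k$, the function $|v-f(t)|$ attains its minimum on $\overline\HH$.
Let $\tau=\tau(v)$ be the lexicographically smallest minimizer, which is a Borel function of $v$.
We define
\[ \Phi(v):=\tau+B(\tau)\cdot(v-f(\tau)) \]
if $\tau\in\HH$, and $\Phi(v):=\tau$ if $\tau\in\R$.

Fix $\theta$, and let $\epsilon:=\sigma^{-a}|v-f(\theta)|$.
We have $|f(\tau)-f(\theta)|\le2|v-f(\theta)|$ and $|\tau-\overline\theta|\ge\sigma$.
So Lemma \ref{embed} gives $|h_\theta(\tau)|\le C\epsilon$.
Hence there is an absolute constant $\epsilon_0>0$ such that $|\tau-\theta|\le C\sigma\epsilon\le\sigma/2$ whenever $\epsilon\le\epsilon_0$.
In this case, since $B(\tau)\cdot f'(\tau)=1$,
\begin{multline*}
\Phi(v)-\theta-B(\theta)\cdot(v-f(\theta))\\
=(B(\tau)-B(\theta))\cdot(v-f(\theta))+B(\tau)\cdot\bigl(f(\theta)-f(\tau)-(\theta-\tau)f'(\tau)\bigr).
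\end{multline*}
By \eqref{B} and the bound for $f''$, we obtain
\begin{equation}\label{expansion}
\bigl|\Phi(v)-\theta-B(\theta)\cdot(v-f(\theta))\bigr|\le C\sigma\epsilon^2,\qquad\epsilon\le\epsilon_0.
\end{equation}
Assertion (i) follows from this and \eqref{hardy}.

For (ii), let
\[ g_\theta:=\frac{B(\theta)\cdot(f-f(\theta))}{2\sigma i}=h_\theta-\frac{1}{1-\widehat{e_\theta}(1)}\sum_{m\ge2}\widehat{e_\theta}(m)\,h_\theta^m. \]
The second expression shows that $E_\theta[g_\theta]=E_\theta[g_\theta^2]=0$ and $1\le\|g_\theta\|_\theta^2\le1+2A^2k^{-2}$.
The first one, with \eqref{moments} and \eqref{B}, shows that $E_\theta[|g_\theta|^4]\le C$.
Let $\epsilon_n$ be the value of $\epsilon$ at $v=n^{-1}\sum_jf(X_j)$.
By \eqref{moments} and independence,
\begin{equation}\label{epsn}
E_\theta[\epsilon_n^2]\le C/n.
\end{equation}
By \eqref{expansion}, the probability in (ii) is at most $P_\theta(\epsilon_n>\epsilon_0)+P_\theta(C\epsilon_n^2>M/n)$.
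Markov's inequality and \eqref{epsn} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{onestep}]
For $x\in\R$ and $y\in\HH$, let
\[ U(x,y):=y+(y-\overline y)h_y(x)=2y-\overline y-\frac{(y-\overline y)^2}{x-\overline y}. \]
If $Y_n\in\HH$, then $Z_n=n^{-1}\sum_jU(X_j,Y_n)$.
We have $\partial_yU=2h_y(x)$ and $\partial_{\overline y}U=-h_y(x)^2$.
For $|y-\theta|\le\sigma/2$, the second derivatives of $U$ in $(y,\overline y)$ are bounded by $C/\sigma$, uniformly in $x$.

Let $H_q:=n^{-1}\sum_jh_\theta(X_j)^q$ for $q=1,2$, so that $E_\theta[|H_q|^2]=1/n$.
By \eqref{B} and \eqref{expansion}, there is an absolute constant $\epsilon_*>0$ such that $|Y_n-\theta|\le C\sigma\epsilon_n\le\sigma/2$ on the event $\{\epsilon_n\le\epsilon_*\}$.
On this event, Taylor's formula gives
\[ |Z_n-\theta-2\sigma iH_1|\le|Y_n-\theta|\,(2|H_1|+|H_2|)+\frac{C|Y_n-\theta|^2}{\sigma}\le C\sigma\bigl(\epsilon_n^2+|H_1|^2+|H_2|^2\bigr). \]
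We conclude by Markov's inequality and \eqref{epsn}.
\end{proof}

\subsection{Proofs of assertions in Section 4}

For $v\in\CC$ with $|v|=1$, let $\partial_v$ be the derivative in $\theta$ in the direction $v$, and let $s_v:=\partial_v\log p(\cdot\,;\theta)$.
Then
\begin{equation}\label{score}
|s_v|\le\frac1\sigma,\qquad\|s_v\|_\theta^2=\frac1{2\sigma^2},\qquad\langle b\cdot T,s_v\rangle_\theta=b\cdot\partial_vu(\theta),\quad b\in\R^d.
\end{equation}
In this subsection the constants may depend on the generator.

\begin{proof}[Proof of Theorem \ref{rough}]
We first show that for all $\theta$ and $v$,
\begin{equation}\label{gradient}
|\partial_vu(\theta)|\ge\frac{c}{\sqrt\sigma\,|\theta+i|}.
\end{equation}
For this purpose we may discard components of $T$, without changing $V_T$, until $1,T_1,\dots,T_d$ are linearly independent in $L^2(P_i)$.
Then $\|b\cdot T\|_i\ge c|b|$ for $b\in\R^d$.
Since $p(x;i)/p(x;\theta)\le4|\theta+i|^2/\sigma$, it follows from \eqref{compare} that
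\[ \|b\cdot T\|_\theta\ge\frac{c\sqrt\sigma\,|b|}{|\theta+i|}. \]
Now choose $b$ so that $b\cdot T$ is, up to a constant, the projection of $s_v$ onto $V_T$.
Since $T$ is uniformly informative, $\|b\cdot T\|_\theta\ge c/\sigma$, and in particular $b\ne0$.
Therefore,
\[ |b|\,|\partial_vu(\theta)|\ge\langle b\cdot T,s_v\rangle_\theta=\|b\cdot T\|_\theta^2\ge\frac{c\,|b|}{\sqrt\sigma\,|\theta+i|}. \]
This proves \eqref{gradient}.

By \eqref{gradient}, the Jacobian matrix of $u$ has rank $2$, so $d\ge2$.
Suppose that $d=2$.
The Jacobian matrix is then square, and both of its singular values satisfy the bound in \eqref{gradient}.
Hence the gradient of the first component $u_1$ satisfies the same bound.
Since $u_1$ is harmonic, $1/(\partial_\mu u_1-i\partial_\sigma u_1)$ is holomorphic on $\HH$.
Its modulus is at most $C\sqrt\sigma\,|\theta+i|$, so it tends to zero at every point of $\R$.
By Schwarz reflection and the identity theorem it vanishes identically, which is impossible.
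Thus $d\ge3$.

Finally, by \eqref{score} and $E_\theta[s_v]=0$,
\[ |\partial_vu(x_0+\sigma i)|\le\frac1\pi\int_\R\frac{|T(x)-T(x_0)|}{(x-x_0)^2+\sigma^2}\,dx. \]
The integral over the complement of any neighborhood of $x_0$ is bounded as $\sigma\to0$.
So, if $|T(x)-T(x_0)|=o(|x-x_0|^{1/2})$, then the right-hand side is $o(\sigma^{-1/2})$.
This contradicts \eqref{gradient}.
\end{proof}

The next lemma is a half-plane version of the construction in \cite{RU}.

\begin{Lem}\label{lacunary}
Let $0<\gamma<1$, and let
\[ F(z):=\sum_{j\in\Z}Q^{\gamma j}\exp(iQ^jz),\qquad G(z):=F(\sqrt Q\,z). \]
If $Q$ is sufficiently large, then $c\sigma^{-2\gamma}\le|F(\theta)|^2+|G(\theta)|^2\le C\sigma^{-2\gamma}$ on $\HH$.
\end{Lem}

\begin{proof}
The $j$-th term of $\sigma^\gamma F(\theta)$ has modulus $t_j^\gamma e^{-t_j}$, where $t_j:=Q^j\sigma$.
The sum of these moduli is bounded uniformly in $\sigma$, which gives the upper bound.
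If $t_j\in[Q^{-1/2},1]$ for some $j$, then for large $Q$,
\[ \sigma^\gamma|F(\theta)|\ge t_j^\gamma\Bigl(e^{-1}-\frac1{Q^\gamma-1}-\sum_{m\ge1}Q^{\gamma m}\exp(-Q^{m-1/2})\Bigr)\ge\frac{Q^{-\gamma/2}}4. \]
Otherwise $\sqrt Q\,t_j\in[Q^{-1/2},1]$ for some $j$, and the same estimate applies at the point $\sqrt Q\,\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
We first note that $T$ is uniformly informative if
\begin{equation}\label{criterion}
|T(x)-T(x')|\le C|x-x'|^a\quad\text{and}\quad|\partial_vu(\theta)|\ge c\sigma^{a-1}
\end{equation}
for all $x,x',\theta$ and $v$.
Indeed, let $b:=\partial_vu(\theta)$.
Since $2a<1$,
\[ \|b\cdot T\|_\theta^2\le|b|^2E_\theta\bigl[|T(X_1)-T(\mu)|^2\bigr]\le C|b|^2\sigma^{2a}. \]
By \eqref{score}, the correlation of $b\cdot T$ and $s_v$ is at least $c|b|\sigma^{1-a}$, and this is bounded below by a positive constant.

(i) We apply Lemma \ref{lacunary} with $\gamma=(1-a)/2$.
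Let $f:\HH\to\CC^3$ be holomorphic with
\[ f'=\bigl(F^2-G^2,\ i(F^2+G^2),\ 2FG\bigr). \]
Then $f'\cdot f'=0$ and $|f'|=\sqrt2\,(|F|^2+|G|^2)\le C\sigma^{a-1}$.
By Lemma \ref{HL}, the boundary function $T$ of $\re f$ is H\"older continuous with exponent $a$, and $u=\re f$ by \eqref{hardy}.
Since $f'\cdot f'=0$,
\[ |\partial_vu|=|\re(vf')|=|F|^2+|G|^2\ge c\sigma^{a-1}. \]
Thus \eqref{criterion} holds.

(ii) We apply Lemma \ref{lacunary} with $\gamma=1-a$.
The series for $W$ converges locally uniformly on $\overline\HH$, and $f(z):=(W(z),W(\sqrt Q\,z))$ satisfies $f'=i(F,\sqrt Q\,G)$.
By Lemma \ref{HL} and \eqref{hardy}, $f$ is H\"older continuous with exponent $a$, $u=f$, and $|\partial_vu|=|f'|\ge c\sigma^{a-1}$.
Thus \eqref{criterion} holds again.
\end{proof}

\subsection{Proofs of assertions in Section 5}

\begin{proof}[Proof of Theorem \ref{compact}]
(i) Let $f_j(x):=1/(x-\overline{\alpha_j})$, and let
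\[ \Pi:=\prod_{j=1}^kh_{\alpha_j},\qquad e:=\overline{\Pi(\theta)}\,\Pi\,h_\theta. \]
We claim that $h_\theta-e$ is a complex linear combination of $1,f_1,\dots,f_k$.
This is clear if $\theta$ is one of the $\alpha_j$.
Otherwise $\Pi(\overline\theta)=1/\overline{\Pi(\theta)}$, so the rational function $h_\theta(1-\overline{\Pi(\theta)}\,\Pi)$ has no pole at $\overline\theta$.
It is bounded at infinity and has at most simple poles at the $\overline{\alpha_j}$, which proves the claim.

The functions $e$, $ef_j$ and $e(z)/(z-\alpha_j)$ are bounded and holomorphic on $\HH$, and they vanish at $\theta$.
By \eqref{hardy}, $E_\theta[e]=E_\theta[ef_j]=E_\theta[e\overline{f_j}]=0$.
Hence $\re(\zeta e)$ is the residual of $\re(\zeta h_\theta)$ after projection onto $V_f$.
Since $|e|=|\Pi(\theta)|$ on $\R$ and $E_\theta[e^2]=0$,
\begin{equation}\label{residual}
\min_{g\in V_f}\|\re(\zeta h_\theta)-g\|_\theta^2=\tfrac12|\zeta|^2|\Pi(\theta)|^2.
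\end{equation}
As $\|\re(\zeta h_\theta)\|_\theta^2=|\zeta|^2/2$, we have (i).

(ii) By continuity, the infimum defining $\Lambda_k(K)$ may be restricted to distinct points.
So the upper bound follows from (i).

For the lower bound, choose $\theta_0,\dots,\theta_k\in K$ which maximize $\prod_{j<l}|h_{\theta_l}(\theta_j)|$.
They are distinct because $K$ is infinite.
Since $|h_z(z')|=|h_{z'}(z)|$, maximality implies that for each $j$,
\begin{equation}\label{fekete}
\prod_{l\ne j}|h_{\theta_l}(\theta_j)|^2=\max_{\theta\in K}\prod_{l\ne j}|h_{\theta_l}(\theta)|^2\ge\Lambda_k(K).
\end{equation}
Let $A$ be the supremum of $p(x;\theta)/p(x;t)$ over $x\in\R$ and $\theta,t\in K$, which is finite.

Let $T$ have dimension $2k+1$, and let $\delta:=\sup_{\theta\in K}\Delta(T,\theta)$.
Since $\CC^{k+1}$ has real dimension $2k+2$, there are $\zeta_0,\dots,\zeta_k\in\CC$ with $\max_j|\zeta_j|=1$ such that
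\[ s:=\sum_{j=0}^k\re(\zeta_jh_{\theta_j}) \]
is uncorrelated with every component of $T$ under $P_{\theta_0}$.
Take $g_j\in V_T$ with $\|\re(\zeta_jh_{\theta_j})-g_j\|_{\theta_j}^2\le\delta/2$.
By orthogonality and \eqref{compare},
\[ \|s\|_{\theta_0}\le\Bigl\|s-\sum_jg_j\Bigr\|_{\theta_0}\le(k+1)\sqrt{A\delta/2}. \]
Now take $j$ with $|\zeta_j|=1$.
We apply \eqref{residual} at $\theta=\theta_j$, with the points $\theta_l$, $l\ne j$, in place of $\alpha_1,\dots,\alpha_k$.
By this, \eqref{fekete} and \eqref{compare},
\[ \tfrac12\Lambda_k(K)\le\|s\|_{\theta_j}^2\le A\|s\|_{\theta_0}^2\le\tfrac12A^2(k+1)^2\delta. \]
This is the lower bound, with $c=A^{-2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AOO1} Y. Akaoka, K. Okamura and Y. Otobe, \emph{Limit theorems for quasi-arithmetic means of random variables with applications to point estimations for the Cauchy distribution}, arXiv:2104.06110.

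\bibitem{AOO2} Y. Akaoka, K. Okamura and Y. Otobe, \emph{Bahadur efficiency of the maximum likelihood estimator and one-step estimator for quasi-arithmetic means of the Cauchy distribution}, arXiv:2104.06112.

\bibitem{AOO3} Y. Akaoka, K. Okamura and Y. Otobe, \emph{Properties of complex-valued power means of random variables and their applications}, arXiv:2207.09694.

\bibitem{Assouad} P. Assouad, \emph{Plongements lipschitziens dans $\R^n$}, Bull. Soc. Math. France \textbf{111} (1983), 429--448.

\bibitem{BBS} D. W. Balmer, M. Boulton and R. A. Sack, \emph{Optimal solutions in parameter estimation problems for the Cauchy distribution}, J. Amer. Statist. Assoc. \textbf{69} (1974), 238--242.

\bibitem{CF} M. Carrasco and J.-P. Florens, \emph{Generalization of GMM to a continuum of moment conditions}, Econometric Theory \textbf{16} (2000), 797--834.

\bibitem{Chan} L. K. Chan, \emph{Linear estimation of the location and scale parameters of the Cauchy distribution based on sample quantiles}, J. Amer. Statist. Assoc. \textbf{65} (1970), 851--859.

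\bibitem{Daubechies} I. Daubechies, \emph{Orthonormal bases of compactly supported wavelets}, Comm. Pure Appl. Math. \textbf{41} (1988), 909--996.

\bibitem{Duren} P. L. Duren, \emph{Theory of $H^p$ spaces}, Academic Press, 1970.

\bibitem{Ferguson} T. S. Ferguson, \emph{A method of generating best asymptotically normal estimates with application to the estimation of bacterial densities}, Ann. Math. Statist. \textbf{29} (1958), 1046--1062.

\bibitem{FM} A. Feuerverger and P. McDunnough, \emph{On the efficiency of empirical characteristic function procedures}, J. Roy. Statist. Soc. Ser. B \textbf{43} (1981), 20--27.

\bibitem{FMi} S. D. Fisher and C. A. Micchelli, \emph{The $n$-width of sets of analytic functions}, Duke Math. J. \textbf{47} (1980), 789--801.

\bibitem{Hansen} L. P. Hansen, \emph{Large sample properties of generalized method of moments estimators}, Econometrica \textbf{50} (1982), 1029--1054.

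\bibitem{Koopman} B. O. Koopman, \emph{On distributions admitting a sufficient statistic}, Trans. Amer. Math. Soc. \textbf{39} (1936), 399--409.

\bibitem{Koutrouvelis} I. A. Koutrouvelis, \emph{Estimation of location and scale in Cauchy distributions using the empirical characteristic function}, Biometrika \textbf{69} (1982), 205--213.

\bibitem{Lab1} R. Labouriau, \emph{Weak moment methods for statistical inference: with an application to robust estimation}, arXiv:2604.23619.

\bibitem{Lab2} R. Labouriau, \emph{Weak information geometry: Riemannian structures from distributional inference functions and Stein discrepancies}, arXiv:2607.11246.

\bibitem{McCullagh} P. McCullagh, \emph{M\"obius transformation and Cauchy parameter estimation}, Ann. Statist. \textbf{24} (1996), 787--808.

\bibitem{Osserman} R. Osserman, \emph{A survey of minimal surfaces}, 2nd ed., Dover, 1986.

\bibitem{RU} W. Ramey and D. Ullrich, \emph{Bounded mean oscillation of Bloch pull-backs}, Math. Ann. \textbf{291} (1991), 591--606.

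\bibitem{Walsh} J. L. Walsh, \emph{Interpolation and approximation by rational functions in the complex domain}, Amer. Math. Soc. Colloq. Publ., vol. 20, 1935.

\end{thebibliography}

\end{document}
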